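\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{case}{Case}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\hspace*{\fill}$\square$\end{trivlist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\makeatletter
\renewcommand\@biblabel[1]{#1.}
\makeatother
\begin{document}

\title{\textbf{Strict Fej\'{e}r Monotonicity in a Moving Frame: Superiorization of Projection Methods with Inconsistent Constraints}}
\author{Claude}
\date{Autonomous unpublished manuscript}
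\maketitle

\begin{abstract}
We study the superiorized dynamic string-averaging projection method for finitely many closed convex sets in $\R^J$ that need not intersect. The strings, of bounded length, and the weights, bounded away from zero, may vary arbitrarily. We assume that the iterates are bounded; they need not converge. We show that the feasible set is replaced by a rigidly moving convex set, and that every superiorized sequence converges in a frame attached to it. Either the limit minimizes an average of the convex objective function over this set, or the sequence is eventually strictly Fej\'{e}r monotone with respect to each unperturbed sequence that outperforms it by a fixed margin.

Our main result concerns rotation of the frame. There is none, that is, the difference between the superiorized and the unperturbed iterates converges, if $J\leq3$, or if the sets are defined by finitely many real-analytic convex inequalities. In these cases, step-sizes that are spent slowly enough give a lasting reduction of a linear objective function whenever any summable perturbations can. The bound on the dimension is sharp. For three sets in $\R^4$ the frame can keep turning, so that, for all summable perturbations, every asymptotic gain recurs as an equal loss.
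\end{abstract}

\textbf{Keywords} Bounded perturbation resilience, dynamic string-averaging, guarantee problem, inconsistent feasibility problem, segments on convex surfaces, strict Fej\'{e}r monotonicity, superiorization.

\textbf{2020 Mathematics Subject Classification (MSC)} 90C25, 47H09, 52A15, 65K10.

\section{Introduction}

\textbf{Superiorization without a feasible point}. The superiorization methodology (SM) inserts summable objective-reducing steps into a feasibility-seeking algorithm. Censor and Zaslavski \cite{cz15} analyzed it for the dynamic string-averaging projection (DSAP) method with consistent constraints. They proved that the superiorized sequence converges to a feasible point and that, unless this point is optimal, the sequence is eventually strictly Fej\'{e}r monotone with respect to a set of minimizers. They asked for a treatment of the inconsistent case \cite[Remark 4.1(5)]{cz15}, and for a proof that the objective value is actually reduced.

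Inconsistency is common when constraints come from noisy data or competing requirements. If the strings or the weights also vary, then the iterates in general have no limit. One must first find out what plays the role of the feasible set, and whether the perturbations have a well-defined effect at all.

\textbf{Contribution}. We answer these questions in $\R^J$, for all the strings and weights admitted in \cite{cz15}, assuming that the unperturbed iterates are bounded. This holds, for example, if one set is bounded or if all are polyhedral. Theorem \ref{thm:frame} constructs a closed convex set $K$ and rigid motions that carry it along with the algorithm. In this frame, both perturbation resilience and the two alternatives of \cite{cz15} have counterparts.

A gain in a linear objective function survives translations of the frame, but it need not survive rotations. Our main result, Theorem \ref{thm:main}, excludes rotation for arbitrary closed convex sets when $J\leq3$, for finitely many real-analytic convex inequalities in every dimension, and for two sets whose distance is attained. For these cases, Theorem \ref{thm:guarantee} estimates the lasting reduction of a linear objective function when the step-sizes are spent slowly enough. Theorem \ref{thm:example} shows that rotation occurs for three sets in $\R^4$, where it can defeat every choice of summable perturbations.

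\textbf{Related work}. Perturbation resilience of the DSAP method in the consistent case was proved in \cite{cz13}. Projection methods for inconsistent problems are surveyed in \cite{czak18}, and the guarantee problem of the SM is formulated in \cite{cl21}. The closest results are those of Barshad and Censor \cite{bc25,bc26}. They allow inconsistent constraints, Hilbert spaces and more general operators, but assume that the string-averaging operators have a common fixed point. Their theorem of alternatives \cite[Theorem 3.2]{bc26} already measures distances to an unperturbed sequence, under the assumption that both sequences converge. We need neither a common fixed point nor convergence.

Without common fixed points, Reem and Censor \cite{rc26} proved boundedness of dynamic string-averaging for affine subspaces. Hermer, Luke and Sturm \cite{hls23} showed that the ergodic measures of independent, identically distributed iterations of uniformly averaged operators are translates of each other. Bauschke, Dao and Moursi \cite{bdm15} studied differences of orbits of a single nonexpansive operator. In our setting the sequence of operators has no statistical or periodic structure, so rotation has to be excluded by the geometry of the sets. For $J=3$ we build on ideas from the study of segments on convex surfaces \cite{mcminn,elr}. Other borrowed ideas are credited where they are used.

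\textbf{Paper structure}. Section \ref{sect:SM} describes the problem and Section \ref{sect:prelims} fixes the notation. Section \ref{sect:super} contains the superiorized algorithm and the statements of our results. They are proved in Section \ref{sect:proofs}, and Section \ref{sect:conclusions} concludes.

\section{The Superiorization Methodology in the Inconsistent Case\label{sect:SM}}

The SM compares a sequence $x^{k+1}=T_k(x^k)$, produced by a basic algorithm, with a sequence $y^{k+1}=T_k(y^k+e^k)$, where $y^0=x^0$. The perturbations $e^k$ have summable norms and are chosen to reduce an objective function $\phi$. When the $T_k$ are built from projections onto sets with empty intersection, two situations arise.

\begin{case}\label{case:1}\rm
The operators $T_k$ have a common fixed point, as happens for a single operator with a fixed point. The common fixed points can then replace the feasible points. This is the framework of \cite{bc25,bc26}.
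\end{case}

\begin{case}\label{case:2}\rm
The operators have no common fixed point. For instance, project successively onto the sets $\{0\}$ and $\{1\}$ in $\R$, in an order that depends on $k$. Every sequence of zeros and ones can be generated in this way.
\end{case}

Our results cover both cases, but are aimed at Case \ref{case:2}. There the values $\phi(x^k)$ and $\phi(y^k)$ need not converge, and so we compare them at equal iteration indices.

\begin{definition}\rm
A sequence $\{z^k\}$ is \emph{superior} to a sequence $\{y^k\}$ if
\[
\limsup_{k\to\infty}\bigl(\phi(z^k)-\phi(y^k)\bigr)<0.
\]
\end{definition}

For convergent sequences and continuous $\phi$, this is the usual strict comparison of the values at the limits.

\section{Preliminaries\label{sect:prelims}}

We write $B(x,r)$ for closed balls in $\R^J$, and $\mathcal H^1$ for one-dimensional Hausdorff outer measure. The \emph{face} of a closed convex set \emph{exposed} by a vector $n\neq0$ is the set of its points that maximize $\ip n\cdot$.

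Let $C_1,\dots,C_m\subseteq\R^J$ be nonempty, closed and convex. Their intersection $C$ may be empty. Denote by $P_i$ the metric projection onto $C_i$, and by
\[
N_{C_i}(p):=\{a\mid \ip a{z-p}\leq0\text{ for all }z\in C_i\}
\]
the normal cone at $p\in C_i$. We use the standard facts \cite{BC} that $x-P_i(x)\in N_{C_i}(P_i(x))$ and that $P_i$ is firmly nonexpansive:
\begin{equation}
\|P_i(x)-P_i(z)\|^2\leq\|x-z\|^2-\|(x-P_i(x))-(z-P_i(z))\|^2.\label{eq:fne}
\end{equation}

The following notation is that of \cite{cz13,cz15}. A \emph{string} is a vector $t=(t_1,\dots,t_q)$ with entries in $\{1,\dots,m\}$, and $P[t]:=P_{t_q}\cdots P_{t_1}$. A finite set $\Omega$ of strings is \emph{fit} if every index occurs in one of its strings. Fix $\Delta\in\left]0,1/m\right[$ and an integer $\bar q\geq m$. Let $\mathcal M_*$ consist of all pairs $(\Omega,w)$ such that $\Omega$ is a fit set of strings of length at most $\bar q$, and the weights $w(t)\geq\Delta$, $t\in\Omega$, sum to one. There are finitely many such $\Omega$, and the weights for each form a compact set. A \emph{control} is any sequence $\{(\Omega_k,w_k)\}_{k=0}^\infty\subset\mathcal M_*$. Given a control, put
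\[
T_k:=\sum_{t\in\Omega_k}w_k(t)P[t],\qquad T_{l,k}:=T_{l-1}\cdots T_k\quad(l\geq k),
\]
where $T_{k,k}$ is the identity. All these operators are nonexpansive.

\begin{algorithm}\label{alg:dsap}\rm\textbf{The DSAP method}

\textbf{Initialization}: Choose $x^0\in\R^J$ and a control.

\textbf{Iterative step}: Set $x^{k+1}=T_k(x^k)$.
\end{algorithm}

If $C\neq\emptyset$, then every such sequence converges to a point of $C$ \cite[Proposition 5 and Theorem 12]{cz13}. We replace consistency by the following assumption, which is in force throughout.

\begin{condition}\label{cond:B}\rm
The sequence $\{x^k\}$ of Algorithm \ref{alg:dsap} is bounded.
\end{condition}

\begin{proposition}\label{prop:bounded}
Condition \ref{cond:B} holds for every control if one of the sets $C_i$ is bounded, or if all of them are polyhedral.
\end{proposition}

\begin{proof}
Always $\|P[t](x)\|\leq\|x\|+\|P[t](0)\|$, and $P[t]$ has bounded range if $t$ contains the index of a bounded set. In the first case, therefore, $\|T_k(x)\|\leq(1-\Delta)\|x\|+M$, with $M$ independent of $k$ and $x$.

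The projection of a point onto a polyhedron equals its projection onto the affine hull of one of the faces. In the second case, therefore, each iterate is obtained from the previous one by a convex combination of products of projections onto members of a fixed finite family of affine subspaces. All such sequences in $\R^J$ are bounded \cite[Theorem 5]{rc26}.
\end{proof}

The next notion is a version of one due to Miyadera and Kobayasi \cite{mk82}.

\begin{definition}\rm
An \emph{orbit} is a sequence $\{z^k\}_{k\geq j}$, starting at any index $j$, with $z^{k+1}=T_k(z^k)$ for $k\geq j$. A sequence $\{y^k\}$, defined for all large $k$, is an \emph{almost-orbit} if for every $\varepsilon>0$ there is an orbit $\{z^k\}$ with $\limsup_k\|y^k-z^k\|\leq\varepsilon$.
\end{definition}

By nonexpansivity and Condition \ref{cond:B}, all almost-orbits are bounded. If $y^{k+1}=T_k(y^k+e^k)$, then
\begin{equation}
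\|y^l-T_{l,k}(y^k)\|\leq\sum_{i=k}^{l-1}\|e^i\|.\label{eq:shadow}
\end{equation}
Thus every sequence with summable perturbations is an almost-orbit.

\section{The Superiorized DSAP Algorithm and Its Moving Frame\label{sect:super}}

Let $\phi:\R^J\to\R$ be convex, and hence Lipschitz on bounded sets. We consider \cite[Algorithm 4.1]{cz15}, omitting its upper bounds on $N_k$ and $\beta_{k,n}$, which we do not need.

\begin{algorithm}\label{alg:super}\rm\textbf{The superiorized DSAP method}

\textbf{(0) Initialization}: Choose $y^0\in\R^J$, and use the control of Algorithm \ref{alg:dsap}.

\textbf{(1) Iterative step}: Choose an integer $N_k\geq1$ and put $y^{k,0}=y^k$.

\textbf{(1.1)} For $n=0,\dots,N_k-1$, put $v^{k,n}=0$ if $0\in\partial\phi(y^{k,n})$, and otherwise put $v^{k,n}=-s/\|s\|$ for some $s\in\partial\phi(y^{k,n})$. Set $y^{k,n+1}=y^{k,n}+\beta_{k,n}v^{k,n}$. The step-sizes $\beta_{k,n}>0$ must satisfy
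\[
\Lambda:=\sum_{k=0}^\infty\beta_k<\infty,\qquad\text{where }\beta_k:=\sum_{n=0}^{N_k-1}\beta_{k,n}.
\]

\textbf{(1.2)} Set $y^{k+1}=T_k(y^{k,N_k})$.
\end{algorithm}

The first theorem identifies the substitute for the feasible set.

\begin{theorem}\label{thm:frame}
Under Condition \ref{cond:B} there are a closed convex set $K\subseteq\R^J$, with $0\in K$, and orthogonal matrices $U_k$, such that a sequence $\{z^k\}$ is an almost-orbit if and only if
\begin{equation}
z^k-x^k-U_ku\to0\quad\text{for some }u\in K.\label{eq:frame}
\end{equation}
In particular, if $\{y^k\}$ is generated by Algorithm \ref{alg:super}, then $U_k^{-1}(y^k-x^k)$ converges to a point $u^*\in K$. For any such $K$ and $\{U_k\}$, exactly one of the following holds.

(a) There is a probability measure $\mu$ on the set of cluster points of $\{(x^k,U_k)\}$ such that $u^*$ minimizes $u\mapsto\int\phi(x+Uu)\,d\mu(x,U)$ over $K$.

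(b) Some orbit is superior to $\{y^k\}$, and for every such orbit $\{z^k\}$ there is a $c_0>0$ such that, for all large $k$,
\begin{equation}
\|y^{k+1}-z^{k+1}\|^2\leq\|y^k-z^k\|^2-c_0\sum_{n=0}^{N_k-1}\beta_{k,n}.\label{eq:fejer}
\end{equation}
\end{theorem}

If $C\neq\emptyset$, one can take $U_k=I$ and $K=C-\lim_kx^k$. Then (a) says that $\lim_ky^k$ minimizes $\phi$ over $C$, and in (b) each minimizer is a constant superior orbit. These are the alternatives of \cite[Theorem 4.1]{cz15}. Our main result gives conditions, on the sets alone, under which one can still take $U_k=I$.

\begin{theorem}\label{thm:main}
Assume Condition \ref{cond:B} and one of the following.

(i) $J\leq3$.

(ii) Each $C_i$ is the intersection of finitely many sets $\{x\mid f(x)\leq0\}$, where the functions $f:\R^J\to\R$ are convex and real-analytic.

(iii) $m=2$ and the distance between $C_1$ and $C_2$ is attained.

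\noindent Then the difference of any two almost-orbits converges. Hence Theorem \ref{thm:frame} holds with $U_k=I$ and
\begin{equation}
K=\Bigl\{\lim_{k\to\infty}(z^k-x^k)\Bigm|\{z^k\}\text{ is an almost-orbit}\Bigr\}.\label{eq:K}
\end{equation}
\end{theorem}

In these cases the whole asymptotic effect of superiorization is a translation, $y^k=x^k+u^*+o(1)$, however irregular $\{x^k\}$ may be. Assumption (ii) includes all finite systems of linear and convex quadratic constraints. For affine subspaces the assertion is immediate, since the difference of two orbits is an orbit for the parallel linear subspaces, and $K$ is the intersection of the latter.

For linear $\phi$, Theorem \ref{thm:main} shows that the gain $\phi(x^k)-\phi(y^k)$ has a limit. The next result estimates it.

\begin{theorem}\label{thm:guarantee}
Under the assumptions of Theorem \ref{thm:main}, let $K$ be given by (\ref{eq:K}), and let $\Lambda>0$ and $0<\delta\leq\Lambda/4$. There are integers $0=k_0<k_1<\cdots$ with the following property. Let $\phi=\ip c\cdot$ with $\|c\|=1$, and run Algorithm \ref{alg:super} from $y^0=x^0$, with step-sizes of total sum $\Lambda$ such that
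\begin{equation}
\sum_{k_j\leq k<k_{j+1}}\beta_k\leq\delta\quad\text{for all }j\geq0.\label{eq:slow}
\end{equation}
Then
\begin{equation}
\lim_{k\to\infty}\bigl(\phi(y^k)-\phi(x^k)\bigr)\leq\min_{v\in K}\Bigl\{\ip cv+\frac{\|v\|^2}{2\Lambda}\Bigr\}+16\sqrt{\Lambda\delta}.\label{eq:guarantee}
\end{equation}
\end{theorem}

Since $K$ is convex and contains $0$, the minimum is negative exactly when some almost-orbit is superior to $\{x^k\}$. In that event $\{y^k\}$ is superior to $\{x^k\}$, provided that $\delta$ is small enough. The integers $k_j$ do not depend on $c$, but they depend on the sets, the control and $x^0$, and we give no bound for them.

Both the existence of the limit and the possibility of keeping a gain fail in dimension four.

\begin{theorem}\label{thm:example}
Let step-sizes $\beta_{k,n}$ with total sum $\Lambda$ be prescribed. There are a compact convex set and two affine planes in $\R^4$, a control with the strings $(1),(2),(3)$ and weights at least $1/8$, a point $x^0$, and a function $\phi=\ip c\cdot$ with $\|c\|=1$, such that every almost-orbit $\{y^k\}$ satisfies
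\begin{equation}
\limsup_{k\to\infty}\bigl(\phi(y^k)-\phi(x^k)\bigr)=-\liminf_{k\to\infty}\bigl(\phi(y^k)-\phi(x^k)\bigr).\label{eq:reversal}
\end{equation}
For the sequence generated by Algorithm \ref{alg:super} from $y^0=x^0$ with the prescribed step-sizes, both sides are at least $\Lambda/100$.
\end{theorem}

\begin{remark}\rm
In this example the superiorized sequence is ahead by a fixed margin infinitely often, yet by (\ref{eq:reversal}) no summable perturbations produce a sequence superior to $\{x^k\}$. By Theorem \ref{thm:main}, neither the dimension nor the number of sets can be lowered in an example with a compact set.
\end{remark}

Finally, inconsistency can erase the perturbations altogether.

\begin{proposition}\label{prop:collapse}
Let $C=\emptyset$ and assume Condition \ref{cond:B}. Suppose that no $C_i$ has a nondegenerate segment in its boundary, or that the $C_i$ are half-spaces or hyperplanes, any $J$ or fewer of which have linearly independent normals. Then $y^k-x^k\to0$ for every almost-orbit $\{y^k\}$.
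\end{proposition}

\section{Proofs of the Main Results\label{sect:proofs}}

\subsection{Auxiliary results}

\begin{lemma}\label{lem:almost}
(i) If $\{y^k\}$ and $\{z^k\}$ are almost-orbits, then $\lim_k\|y^k-z^k\|$ exists.

(ii) The almost-orbits form a convex set, which is closed for the seminorm $\limsup_k\|z^k\|$.
\end{lemma}

\begin{proof}
For orbits the distance is nonincreasing, and (i) follows by approximation. Closedness follows from the definition. For convexity it then suffices to show that the midpoint of two orbits $\{y^k\}$ and $\{z^k\}$ is an almost-orbit. Put $\ell_k:=\|y^k-z^k\|$, $\ell:=\lim_k\ell_k$ and $p^k:=T_{k,j}((y^j+z^j)/2)$. For $k\geq j$ the point $p^k$ is within $\ell_j/2$ of both $y^k$ and $z^k$. By the parallelogram law,
\[
\|p^k-(y^k+z^k)/2\|^2\leq(\ell_j^2-\ell^2)/4,
\]
and the right-hand side tends to zero as $j\to\infty$.
\end{proof}

For the next two lemmas let $\{x^k\}$ and $\{z^k\}$ be any two orbits. Put $d^k:=z^k-x^k$ and $\ell:=\lim_k\|d^k\|$, and let $\Gamma$ be the set of cluster points of $\{d^k\}$.

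In iteration $k$, each string acts on the pair $(x^k,z^k)$ through a succession of \emph{elementary steps}. Such a step applies one projection $P_i$ to the current pair $(\xi,\zeta)$. We always write
\[
p=P_i(\xi),\quad q=P_i(\zeta),\quad a=\xi-p\in N_{C_i}(p),\quad b=\zeta-q\in N_{C_i}(q).
\]
The step changes the difference from $(q-p)+(b-a)$ to $q-p$. Hence
\begin{equation}
d^k-d^{k+1}=\sum_{t\in\Omega_k}w_k(t)\sum_{\text{steps of }t}(b-a).\label{eq:increment}
\end{equation}
The orbits are bounded and there are finitely many strings, so all the points $p,q$ lie in one ball $B(0,R)$.

\begin{lemma}\label{lem:steps}
As $k\to\infty$, we have $b-a\to0$ and $q-p-d^k\to0$, uniformly over the elementary steps of iteration $k$. Also $d^{k+1}-d^k\to0$, and $\Gamma$ is a compact connected subset of the sphere $\{d\mid\|d\|=\ell\}$.
\end{lemma}

\begin{proof}
By (\ref{eq:fne}) and the convexity of the squared norm,
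\[
\|d^{k+1}\|^2\leq\|d^k\|^2-\Delta\sum\|b-a\|^2,
\]
where the sum is over all elementary steps of iteration $k$. Since strings have length at most $\bar q$, this gives the three limits. A bounded sequence in $\R^J$ whose increments tend to zero has a connected set of cluster points.
\end{proof}

For $d\neq0$, let $\mathcal N(d)$ be the set of unit vectors that expose a face of some $C_i$ containing a nondegenerate segment parallel to $d$. They are orthogonal to $d$. A \emph{gap vector} is a nonzero element of least norm of one of the convex sets $C_j-C_i$. There are finitely many gap vectors.

\begin{lemma}\label{lem:limit}
Let $C=\emptyset$, $\ell>0$ and $d\in\Gamma$.

(i) There is a family of triples $(i,p,a)$, with $p,p+d\in C_i$ and $0\neq a\in N_{C_i}(p)\cap N_{C_i}(p+d)$, such that the half-spaces $\{z\mid\ip a{z-p}\leq0\}$ have no common point. In particular, $\mathcal N(d)\neq\emptyset$.

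(ii) If $\mathcal N(d)\subseteq\{n,-n\}$ for a unit vector $n$, then $d$ is orthogonal to a gap vector.
\end{lemma}

\begin{proof}
(i) By a diagonal argument, choose $k_j\to\infty$ such that $d^{k_j}\to d$, $x^{k_j}\to\bar x^0$, and $(\Omega_{k_j+l},w_{k_j+l})$ converges in $\mathcal M_*$ for each $l\geq0$. Let $\{\bar x^l\}$ be the DSAP sequence for the limiting control. Its iterates and intermediate points are limits of those of $\{x^k\}$, so they form a bounded set. Consider any projection $\xi\mapsto p=P_i(\xi)$ performed in computing $\{\bar x^l\}$, and put $a=\xi-p$. Lemma \ref{lem:steps} shows, on passing to the limit, that $p+d\in C_i$ and that $a$ is normal to $C_i$ at both $p$ and $p+d$. Take all these triples with $a\neq0$.

Suppose that a point $z$ lies in all the corresponding half-spaces. Then every one of the projections satisfies $\|p-z\|^2\leq\|\xi-z\|^2-\|a\|^2$, whence
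\[
\|\bar x^{l+1}-z\|^2\leq\|\bar x^l-z\|^2-\Delta\sum\|a\|^2,
\]
with the sum over the projections of iteration $l$. So these sums tend to zero. Fitness gives $\dist(\bar x^l,C_i)\to0$ for every $i$, and any cluster point of $\{\bar x^l\}$ lies in $C$, a contradiction.

(ii) All the vectors $a$ are now parallel to $n$. Hence all the points $p$ lie on the line $\bar x^0+\R n$. The half-spaces cut this line in half-lines that have no common point and whose endpoints form a bounded set. Two of these half-lines must be disjoint. Thus there are $p\in C_i$ and $p+sn\in C_j$, with $s>0$, such that $n\in N_{C_i}(p)$ and $-n\in N_{C_j}(p+sn)$. It follows that $\ip ng\geq s$ for all $g\in C_j-C_i$. So $sn$ is a gap vector, and it is orthogonal to $d$.
\end{proof}

The last lemma is geometric. The directions of segments on a convex surface in $\R^3$ are known to form a set of $\sigma$-finite length \cite{mcminn,elr}. We use the classical device of comparing two parallel sections, and we also keep track of the tangents to this set.

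\begin{lemma}\label{lem:geometry}
Let $D,\tilde D\subseteq\R^3$ be closed and convex, possibly equal. Let $Z$ be the set of unit vectors $d$ for which there are linearly independent $n,\tilde n$ such that the face of $D$ exposed by $n$ and the face of $\tilde D$ exposed by $\tilde n$ both contain nondegenerate segments parallel to $d$. Then $\mathcal H^1(Z)=0$.
\end{lemma}

\begin{proof}
By intersecting with balls of integer radius, we may assume that the sets are compact. By permuting coordinates, it suffices to treat directions parallel to $(\omega,1)$, with $\omega\in\R^2$. The maps $\omega\mapsto\pm(\omega,1)/\|(\omega,1)\|$ are Lipschitz, so we need only show that the relevant $\omega$ form an $\mathcal H^1$-null set.

A nonzero vector orthogonal to $(\omega,1)$ has the form $(\nu,-\ip\nu\omega)$, with $0\neq\nu\in\R^2$. Call $(\omega,\nu)$ a \emph{contact pair} of $D$ if this vector exposes a face of $D$ containing a nondegenerate segment parallel to $(\omega,1)$.

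\emph{Claim.} There are countably many Lipschitz curves $\gamma:\R\to\R^2$ with the following property. For every contact pair $(\omega,\nu)$, with $\omega$ outside a fixed countable set, there are such a curve and an $s\in\R$ with $\gamma(s)=\omega$, and with $\ip{\gamma'(s)}\nu=0$ if $\gamma'(s)$ exists.

The segment belonging to a contact pair crosses two horizontal planes, at rational heights $h<h'$. We may fix these heights. Let $A,A'\subset\R^2$ be the corresponding sections of $D$, and let $p\in A$ and $q\in A'$ be the crossing points. Then
\[
\omega=(q-p)/(h'-h),
\]
and $p,q$ maximize $\ip\nu\cdot$ over $A,A'$, respectively. Splitting into four symmetric cases and rescaling $\nu$, we may assume that $\nu=(\lambda,1)$ with $|\lambda|\leq1$.

For only countably many $\lambda$ does $(\lambda,1)$ expose a nondegenerate segment of $A$ or $A'$. For each of them $\ip\omega\nu$ is determined, so $\omega$ lies on a fixed line orthogonal to $\nu$. We include these lines among the curves.

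For the other $\lambda$, the points $p,q$ are determined by $\lambda$. If $\hat p$ corresponds to $\hat\lambda$, then $\ip{p-\hat p}{(\lambda,1)}\geq0\geq\ip{p-\hat p}{(\hat\lambda,1)}$, and so
\begin{equation}
0\leq\ip{p-\hat p}{(\lambda,1)}\leq(p_1-\hat p_1)(\lambda-\hat\lambda).\label{eq:monotone}
\end{equation}
The same holds for $q$. Thus $p_1$ and $q_1$ are nondecreasing in $\lambda$. Consequently $\lambda$, $p_1$ and $q_1$ are $1$-Lipschitz functions of $s:=\lambda+p_1+q_1$, which ranges over a bounded set $S$. The right-hand side of (\ref{eq:monotone}) is at most $|s-\hat s|^2$. It follows that $p$, $q$ and $\omega$ are Lipschitz functions of $s\in S$, and that
\[
|\ip{\omega(\hat s)-\omega(s)}{(\lambda(s),1)}|\leq|\hat s-s|^2/(h'-h).
\]
Extend $\omega(\cdot)$ to a Lipschitz curve $\gamma$ on $\R$. It has the required property at every non-isolated point of $S$. The isolated points are countable, and the claim follows.

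For a Lipschitz curve, $\mathcal H^1(\gamma(E))\leq\int_E\|\gamma'\|$ for measurable $E$. So the image of the set where $\gamma'$ vanishes or does not exist is null. Apply the claim to $D$ and to $\tilde D$, and discard these images and the two countable sets. Every remaining $\omega$ that comes from $Z$ satisfies $\omega=\gamma(s)=\tilde\gamma(\tilde s)$, where the derivatives $\gamma'(s)$ and $\tilde\gamma'(\tilde s)$ are nonzero and orthogonal, respectively, to linearly independent vectors $\nu$ and $\tilde\nu$. The two derivatives are therefore linearly independent, so $(s,\tilde s)$ is an isolated solution of $\gamma(s)=\tilde\gamma(\tilde s)$. Each pair of curves has only countably many isolated solutions, which proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:frame}}

\begin{proof}
Let $V$ be the linear span of the sequences $\{z^k-x^k\}$, with $\{z^k\}$ an almost-orbit, taken modulo sequences that tend to zero. By Lemma \ref{lem:almost}(i) and polarization, $\lim_k\ip{f^k}{g^k}$ defines an inner product on $V$. If $f_1,\dots,f_r$ are orthonormal in $V$, then the Gram matrix of $f_1^k,\dots,f_r^k$ tends to the identity. Hence $\dim V\leq J$. Let $f_1,\dots,f_r$ be an orthonormal basis. For large $k$, the Gram--Schmidt process changes $f_1^k,\dots,f_r^k$ by $o(1)$. Take the resulting vectors as the first $r$ columns of an orthogonal matrix $U_k$, and put $U_k=I$ for the other $k$. Every almost-orbit then has the form $x^k+U_ku+o(1)$. The set
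\[
K:=\{u\in\R^J\mid\{x^k+U_ku\}\text{ is an almost-orbit}\}
\]
contains $0$ and is closed and convex by Lemma \ref{lem:almost}(ii). This proves (\ref{eq:frame}). Since $\|y^{k,N_k}-y^k\|\leq\beta_k$, the existence of $u^*$ follows from (\ref{eq:shadow}).

Let $F$ be the compact set of cluster points of $\{(x^k,U_k)\}$. For $v\in K$ define $g_v(x,U):=\phi(x+Uv)-\phi(x+Uu^*)$ on $F$. Then
\[
\limsup_{k\to\infty}\bigl(\phi(x^k+U_kv)-\phi(y^k)\bigr)=\max_Fg_v.
\]
Almost-orbits can be approximated by orbits. Hence an orbit superior to $\{y^k\}$ exists if and only if $\max_Fg_v<0$ for some $v\in K$. In that case (a) fails. Otherwise, consider the continuous functions on $F$ that majorize some $g_v$. They form a convex set, because $g_v$ is convex in $v$, and this set misses the open convex cone of strictly negative functions. The Hahn--Banach and Riesz theorems give a probability measure $\mu$ with $\int g_v\,d\mu\geq0$ for all $v\in K$. This is (a).

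It remains to prove (\ref{eq:fejer}) for a superior orbit $\{z^k\}$. Here we follow the estimates of \cite[Lemma 5.2]{cz15} and \cite[Lemma 3.1]{bc26}. Since $\phi$ is Lipschitz on bounded sets and $\|y^{k,n}-y^k\|\leq\beta_k\to0$, there is a $\rho>0$ such that, for all large $k$, we have $\beta_k\leq\rho$ and
\[
\phi(z)<\phi(y^{k,n})\quad\text{for all }z\in B(z^k,\rho)\text{ and }0\leq n<N_k.
\]
In particular $\|v^{k,n}\|=1$. The subgradient inequality with $z=z^k-\rho v^{k,n}$ gives $\ip{v^{k,n}}{y^{k,n}-z^k}<-\rho$. Therefore
\[
\|y^{k,n+1}-z^k\|^2-\|y^{k,n}-z^k\|^2\leq-2\rho\beta_{k,n}+\beta_{k,n}^2\leq-\rho\beta_{k,n}.
\]
Summing over $n$ and using the nonexpansivity of $T_k$ yields (\ref{eq:fejer}) with $c_0=\rho$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Proposition \ref{prop:collapse}}

The convergent sequences are closed for the seminorm $\limsup_k\|z^k\|$. For Theorem \ref{thm:main} it thus suffices to prove that the difference $d^k$ of two orbits converges; the assertion about (\ref{eq:K}) then follows from Lemma \ref{lem:almost}. We may assume that $C=\emptyset$, since otherwise both orbits converge. In cases (i) and (ii) we may also assume that $\ell>0$.

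\begin{proof}[Proof in case (i)]
By embedding $\R^J$ in $\R^3$, we may assume that $J=3$. Suppose that $\Gamma$ has more than one point. For $d\in\Gamma$ and small $r>0$, connectedness shows that the $1$-Lipschitz function $\|\cdot-d\|$ maps $\Gamma\cap B(d,r)$ onto $[0,r]$. Hence
\begin{equation}
\mathcal H^1(\Gamma')>0\quad\text{for every nonempty relatively open }\Gamma'\subseteq\Gamma.\label{eq:positive}
\end{equation}

\emph{Step 1: an open part of $\Gamma$ is planar.} By Lemma \ref{lem:geometry}, for $\mathcal H^1$-almost every $d\in\Gamma$ the vectors in $\mathcal N(d)$ are parallel to each other. By Lemma \ref{lem:limit}(ii), each such $d$ is orthogonal to a gap vector. These $d$ are dense in $\Gamma$ by (\ref{eq:positive}), so $\Gamma$ lies in finitely many great circles. Distinct great circles meet in finitely many points, and $\Gamma$ is infinite. Some point of $\Gamma$ therefore lies on just one of the circles. So there are a unit vector $n$ and a nonempty relatively open set $\Gamma'\subseteq\Gamma$ contained in the plane $H:=n^\perp$. Let $\pi$ be the orthogonal projection onto $H$.

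\emph{Step 2: choice of a cluster point.} We choose $d\in\Gamma'$ with two properties:
\begin{enumerate}
\item[(P1)] $\mathcal N(d)\subseteq\{n,-n\}$.
\item[(P2)] If $F$ is the face of some $C_i$ exposed by $n$ or $-n$, then no face of $F$ exposed by a nonzero vector of $H$ contains a nondegenerate segment parallel to $d$.
\end{enumerate}
Lemma \ref{lem:geometry}, with $D=C_i$ and $\tilde D=H$, shows that (P1) fails only on a null set. Each $F$ is a planar convex set, and its edges have only countably many directions. So (P2) excludes countably many $d$. The choice is thus possible by (\ref{eq:positive}). Note that $-d$ also has properties (P1) and (P2).

\emph{Step 3: an estimate for normals.} We claim that there are $\delta,\kappa>0$ such that, if $p,q\in C_i\cap B(0,R)$ and $\|q-p-d\|\leq\delta$, then
\begin{equation}
\ip bd\geq\kappa\|\pi b\|\quad\text{and}\quad-\ip ad\geq\kappa\|\pi a\|\label{eq:cone}
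\end{equation}
for all $b\in N_{C_i}(q)$ and $a\in N_{C_i}(p)$.

By symmetry it suffices to prove the first inequality. If it fails for all $\delta,\kappa$, then for some $i$ there are points $p_j\to p$ and $q_j\to q=p+d$ of $C_i$, and unit vectors $b_j\in N_{C_i}(q_j)$, such that
\[
\ip{\pi b_j}d=\ip{b_j}d<\|\pi b_j\|/j.
\]
In particular $\pi b_j\neq0$. We may assume that $b_j\to b$ and $\pi b_j/\|\pi b_j\|\to\nu\in H$. Then $\ip bd\leq0$ and $\ip\nu d\leq0$. Since $b\in N_{C_i}(q)$, we also have $\ip bd=\ip b{q-p}\geq0$. Hence the face $F$ of $C_i$ exposed by $b$ contains both $p$ and $q$, and (P1) gives $b=\pm n$.

For large $j$ we can therefore write $b_j=\pi b_j+\lambda_jb$ with $\lambda_j>0$. For $z\in F$ we have $\ip b{z-q_j}\geq0$, and so
\[
\ip{\pi b_j}{z-q_j}\leq\ip{b_j}{z-q_j}\leq0.
\]
Dividing by $\|\pi b_j\|$ and passing to the limit gives $\ip\nu{z-q}\leq0$ for all $z\in F$. The choice $z=p$ gives $\ip\nu d\geq0$, so $\ip\nu d=0$. The face of $F$ exposed by $\nu$ thus contains $p$ and $q$. This contradicts (P2) and proves the claim.

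\emph{Step 4: the sequence cannot leave $d$.} Consider the closed convex cone
\[
Q:=\{e\in\R^3\mid\ip ed\geq\kappa\|\pi e\|\}.
\]
Let $k$ be large and $\|d^k-d\|\leq\delta/2$. By Lemma \ref{lem:steps} and (\ref{eq:cone}), every elementary step of iteration $k$ has $b,-a\in Q$. By (\ref{eq:increment}), $d^k-d^{k+1}\in Q$.

Choose $0<r<\min\{\delta/2,2\kappa\}$ so small that $\Gamma\cap B(d,r)\subset H$ and $\Gamma\not\subseteq B(d,r)$. Take $k_j\to\infty$ with $d^{k_j}\to d$, and let $l_j$ be the first index after $k_j$ with $\|d^{l_j}-d\|>r$. Then $d^{k_j}-d^{l_j}\in Q$ for large $j$. Since the increments tend to zero, a subsequence of $\{d^{l_j}\}$ converges to some $d'\in\Gamma$ with $\|d'-d\|=r$. Thus $d-d'\in Q\cap H$. As $\|d'\|=\|d\|$, we obtain
\[
\kappa r\leq\ip{d-d'}d=r^2/2,
\]
contrary to $r<2\kappa$. Hence $\Gamma$ is a single point.
\end{proof}

\begin{proof}[Proof in case (ii)]
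Fix $d\in\Gamma$. We claim that there is a $\delta>0$ such that, if $p,q\in C_i\cap B(0,R)$ and $\|q-p-d\|\leq\delta$, then
\begin{equation}
p+d/2\in C_i\quad\text{and}\quad q-d/2\in C_i.\label{eq:half}
\end{equation}
Otherwise there are one of the defining functions $f$ and sequences $p_j\to p$ and $q_j\to p+d$, with $f(p_j),f(q_j)\leq0$ and
\[
\max\{f(p_j+d/2),f(q_j-d/2)\}>0.
\]
Then $f(p),f(p+d)\leq0\leq f(p+d/2)$. By convexity $f$ vanishes on the segment $[p,p+d]$, and by analyticity on the line $p+\R d$. A finite convex function that is constant on a line is constant on every parallel line \cite[Section 8]{rock}. Hence $f(p_j+d/2)=f(p_j)\leq0$ and $f(q_j-d/2)=f(q_j)\leq0$, a contradiction.

For an elementary step satisfying (\ref{eq:half}), the two normal cone inequalities add up to $\ip{b-a}{q-p-d/2}\geq0$. Therefore
\[
\|q-p-d/2\|\leq\|(q-p)+(b-a)-d/2\|.
\]
Put $W(e):=2\|e-d/2\|^2-\ell^2/2$. By Lemma \ref{lem:steps} and the convexity of $W$, we have $W(d^{k+1})\leq W(d^k)$ whenever $k$ is large and $\|d^k-d\|\leq\delta/2$. Moreover, $W(d)=0$ and
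\[
W(d^k)=\|d^k-d\|^2+\|d^k\|^2-\ell^2\geq\|d^k-d\|^2.
\]
There are arbitrarily large $k$ with $W(d^k)\leq\delta^2/4$. By induction, $W(d^k)$ is nonincreasing from such an index on. It has the cluster value zero, and so $d^k\to d$.
\end{proof}

\begin{proof}[Proof in case (iii)]
Let $g$ be the element of least norm of $C_2-C_1$, and put $E:=C_1\cap(C_2-g)$. For $e\in E$ and $s\in[0,1]$ we have $P_1(e+sg)=e$ and $P_2(e+sg)=e+g$. Let $s_{k+1}$ be the total weight of the strings in $\Omega_k$ that end with the index $2$. Then $\{e+s_kg\}_{k\geq1}$ is an orbit for every $e\in E$.

Fix $e\in E$ and any orbit $\{z^k\}$, and let $d$ be a cluster point of $z^k-e-s_kg$. Both sets are used in every iteration, so Lemma \ref{lem:steps} gives $e+d\in C_1$ and $e+g+d\in C_2$. Thus $e+d\in E$. The distance $\|z^k-(e+d+s_kg)\|$ between two orbits is nonincreasing and has the cluster value zero. Hence $z^k-s_kg$ converges for every orbit, and so does the difference of any two orbits.
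\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:collapse}]
It suffices to show that $\ell=0$ for any two orbits. Otherwise take $d\in\Gamma$ and apply Lemma \ref{lem:limit}(i). Under the first hypothesis $\mathcal N(d)=\emptyset$, a contradiction. Under the second, the sets that occur in the triples have normals orthogonal to $d$. There are at most $J-1$ such sets, and their normals are linearly independent, so they have a common point. This point lies in all the half-spaces of the lemma, again a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:guarantee}}

\begin{proof}
The maps $S_{l,k}(u):=T_{l,k}(x^k+u)-x^l$ are nonexpansive and fix $0$. For $v\in K$, the sequence $\{x^k+v\}$ is an almost-orbit, so $\sup_{l\geq k}\|S_{l,k}(v)-v\|\to0$ as $k\to\infty$. For all $u$ and $k$, Theorem \ref{thm:main} gives $\dist(S_{l,k}(u),K)\to0$ as $l\to\infty$. By equicontinuity, both limits are uniform on compact sets. We can thus choose $0<k_1<k_2<\cdots$ such that
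\begin{align}
\|S_{l,k}(v)-v\|&\leq\delta&&(l\geq k\geq k_1,\ v\in K\cap B(0,\Lambda)),\label{eq:w1}\\
\dist(S_{k_{j+1},k_j}(u),K)&\leq\delta&&(j\geq1,\ u\in B(0,\Lambda)).\label{eq:w2}
\end{align}

Put $u^k:=y^k-x^k$ and $\tau_k:=\sum_{i<k}\beta_i$. Then $u^{k+1}=S_{k+1,k}(u^k-\beta_kc)$, $\|u^k\|\leq\tau_k\leq\Lambda$, and $u^k\to u^*$. We have $\|u^{k_1}\|\leq\delta$. Together with (\ref{eq:shadow}), (\ref{eq:slow}) and (\ref{eq:w2}), this gives $\dist(u^{k_j},K)\leq2\delta$ for all $j\geq1$. Since $0\in K$, the projection $P_K$ maps $B(0,\Lambda)$ into itself. For $k_j\leq k<k_{j+1}$, comparison of $u^k$ with $S_{k,k_j}(P_K(u^{k_j}))$ gives, by (\ref{eq:shadow}) and (\ref{eq:w1}), the first of the inequalities
\begin{equation}
\dist(u^k,K)\leq4\delta,\qquad\|u^*-u^k\|\leq\Lambda-\tau_k+9\delta\qquad(k\geq k_1).\label{eq:near}
\end{equation}
The second follows by comparing $u^l$ with $S_{l,k}(P_K(u^k))$ and letting $l\to\infty$.

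Fix $k\geq k_1$ and $v\in K\cap B(0,\Lambda)$, and put $v^l:=S_{l,k}(v)$. For $l\geq k$,
\begin{align*}
\|u^{l+1}-v^{l+1}\|^2&\leq\|u^l-v^l\|^2-2\beta_l\ip c{u^l-v^l}+\beta_l^2\\
&\leq\|u^l-v^l\|^2-2\beta_l\ip c{u^l-v}+3\delta\beta_l.
\end{align*}
Define $f(\tau):=\ip c{u^l}$ for $\tau_l\leq\tau<\tau_{l+1}$. Summation gives
\begin{equation}
\int_{\tau_k}^\Lambda\bigl(f(\tau)-\ip cv\bigr)\,d\tau\leq\tfrac12\|u^k-v\|^2+\tfrac32\Lambda\delta.\label{eq:evi}
\end{equation}

To pass from averages to the limit we use the tail averages
\[
A(\tau):=\frac1{\Lambda-\tau}\int_\tau^\Lambda f,
\]
an idea taken from the last-iterate analysis of Shamir and Zhang \cite{sz13}. Take $v=P_K(u^k)$ in (\ref{eq:evi}), and recall that $f$ is constant on $[\tau_k,\tau_{k+1}[$. By (\ref{eq:near}), for almost all $\tau\in[\tau_{k_1},\Lambda[$,
\[
(\Lambda-\tau)^2A'(\tau)=\int_\tau^\Lambda\bigl(f(s)-f(\tau)\bigr)\,ds\leq8\delta^2+\tfrac32\Lambda\delta+4\Lambda\delta\leq8\Lambda\delta.
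\]
Put $h:=\sqrt{\Lambda\delta}$, so that $2\delta\leq h\leq\Lambda/2$. Integration gives $A(\Lambda-h)\leq A(\tau_{k_1})+8h$. By (\ref{eq:near}) and $\beta_k\leq\delta$, we also have $f(\tau)\geq\ip c{u^*}-(\Lambda-\tau)-10\delta$ for $\tau\geq\tau_{k_1}$. Hence
\[
\ip c{u^*}\leq A(\Lambda-h)+h/2+10\delta\leq A(\tau_{k_1})+\tfrac{27}2h.
\]

The minimum in (\ref{eq:guarantee}) is attained at $v=P_K(-\Lambda c)\in B(0,\Lambda)$. For this $v$, inequality (\ref{eq:evi}) with $k=k_1$ yields
\[
A(\tau_{k_1})-\ip cv\leq\frac{(\|v\|+\delta)^2+3\Lambda\delta}{2(\Lambda-\delta)}\leq\frac{\|v\|^2}{2\Lambda}+5\delta.
\]
Since $5\delta\leq\frac52h$, the last two displays prove (\ref{eq:guarantee}).
\end{proof}

\subsection{Proof of Theorem \ref{thm:example}}

Two known ideas enter the construction. The faces of a convex hull that lie over the boundary of a disc can be made to vary with the base point, as in the counterexample to De Pierro's conjecture in \cite{crw}. And projections can turn a vector through many small angles at a cost that is quadratic in the angles; see, e.g., \cite[Section 2.1]{kph}.

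\begin{proof}
Write points of $\R^4$ as $(\xi,\omega)\in\R^2\times\R^2$, and put $e(\theta):=(\cos\theta,\sin\theta)$. Define
\begin{gather*}
C_1:=\operatorname{conv}\{(e(2\theta),e(\theta))\mid\theta\in\R\},\\
C_2:=\{(2,2)\}\times\R^2,\qquad C_3:=\{(2,-2)\}\times\R^2,
\end{gather*}
and $\phi(\xi,\omega):=\omega_2$. Let $\bar\theta:=\frac12\arctan\frac12$ and $\sigma:=\sin\bar\theta$, so that $\sigma^2/4=(1-2/\sqrt5)/8>1/100$. The assertion is invariant under a simultaneous dilation of the sets, the initial point and the step-sizes. We may therefore assume that $\Lambda\leq\sigma/3$. Condition \ref{cond:B} holds by Proposition \ref{prop:bounded}.

\emph{Step 1: fixed weights.} For $|\theta|\leq\bar\theta$ put
\[
G_\theta:=\frac12P_1+\frac{1+\tan2\theta}4P_2+\frac{1-\tan2\theta}4P_3=\frac12(P_1+P_{E_\theta}),
\]
where $E_\theta:=\{(2/\cos2\theta)e(2\theta)\}\times\R^2$. All weights are at least $1/8$. The fixed points of $G_\theta$ are the minimizers of $\dist(\cdot,C_1)^2+\dist(\cdot,E_\theta)^2$, that is, the midpoints of the nearest pairs of $C_1$ and $E_\theta$. The first components of the points of $C_1$ fill the unit disc. So $(\xi,\omega)\in C_1$ is nearest to $E_\theta$ exactly when $\xi=e(2\theta)$. Such a point is a convex combination of the two generators with parameters $\theta$ and $\theta+\pi$. The fixed point set of $G_\theta$ is therefore the segment
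\[
\Sigma_\theta:=\{(g(\theta),se(\theta))\mid-1\leq s\leq1\},\qquad g(\theta):=\Bigl(\frac12+\frac1{\cos2\theta}\Bigr)e(2\theta).
\]
It lies in $B(0,2)$. Since $G_\theta$ is firmly nonexpansive, its iterates converge to fixed points \cite{BC}. Hence $\dist(G_\theta^l(z),\Sigma_\theta)\to0$ as $l\to\infty$, uniformly for bounded $z$ by equicontinuity.

Let $A^\pm_\theta:=(g(\theta),\pm e(\theta))$ be the endpoints of $\Sigma_\theta$. There is an absolute constant $L$ such that, for $\theta,\theta'\in[-\bar\theta,\bar\theta]$ and $\delta=|\theta'-\theta|$,
\begin{equation}
\dist(z,\Sigma_\theta)\leq\delta\quad\Longrightarrow\quad\|z-A^\pm_{\theta'}\|^2\leq\|z-A^\pm_\theta\|^2+L\delta^2.\label{eq:turn}
\end{equation}
Indeed, the vector $D:=A^\pm_{\theta'}-A^\pm_\theta$ has norm $O(\delta)$, and its inner product with $(0,e(\theta))$ is $\pm(\cos\delta-1)=O(\delta^2)$. Also, $z-A^\pm_\theta$ is within $\delta$ of $\lambda(0,e(\theta))$ for some $|\lambda|\leq2$. Thus $\|D\|^2-2\ip{z-A^\pm_\theta}D=O(\delta^2)$, as claimed.

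\emph{Step 2: the control.} Fix $\varepsilon>0$ with $(L+1)\varepsilon\leq\sigma\Lambda/8$. Choose angles $\theta_j\in[-\bar\theta,\bar\theta]$, with $\theta_0=\bar\theta$, that take each of the values $\pm\bar\theta$ infinitely often and satisfy
\[
0<\delta_j:=|\theta_{j+1}-\theta_j|\leq1,\qquad\sum_{j=0}^\infty\delta_j^2\leq\varepsilon.
\]
For this it suffices to sweep the interval back and forth with rapidly decreasing meshes. We set $\theta(k):=\theta_j$ and $T_k:=G_{\theta_j}$ for $k_j\leq k<k_{j+1}$, where $0=k_0<k_1<\cdots$ are chosen as follows.

Let $x^0=y^0:=(g(\bar\theta),0)$. If Algorithm \ref{alg:super} is run with the constant operator $G_{\bar\theta}$, then $\dist(y^k,\Sigma_{\bar\theta})\to0$ by (\ref{eq:shadow}). Choose $k_1$ such that
\[
\dist(y^{k_1},\Sigma_{\bar\theta})\leq\delta_0\quad\text{and}\quad\sum_{k\geq k_1}\beta_k\leq\varepsilon.
\]
For $j\geq1$, choose $k_{j+1}$ such that
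\begin{equation}
\dist\bigl(G_{\theta_j}^{\,k_{j+1}-k_j}(z),\Sigma_{\theta_j}\bigr)\leq\delta_j\quad\text{for all }z\in B(0,j+3).\label{eq:blocks}
\end{equation}

\emph{Step 3: all almost-orbits.} Let $z^k=(\xi^k,\omega^k)$ be an orbit. It is bounded, so (\ref{eq:blocks}) gives
\begin{equation}
\dist(z^{k_{j+1}},\Sigma_{\theta_j})\leq\delta_j\label{eq:close}
\end{equation}
for all large $j$. The distance to $\Sigma_{\theta_{j+1}}$ is then $O(\delta_j)$ throughout the next block, and so $\dist(z^k,\Sigma_{\theta(k)})\to0$. The numbers $\rho_k^\pm:=\|z^k-A^\pm_{\theta(k)}\|^2$ do not increase within a block. By (\ref{eq:turn}), they increase by at most $L\delta_j^2$ on passing from block $j$ to block $j+1$, whenever (\ref{eq:close}) holds. Hence they converge, and so does $\ip{\omega^k}{e(\theta(k))}=(\rho_k^--\rho_k^+)/4$. Consequently,
\begin{equation}
z^k-\bigl(g(\theta(k)),se(\theta(k))\bigr)\to0\quad\text{for some }s\in[-1,1].\label{eq:rotating}
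\end{equation}
By approximation and the compactness of $[-1,1]$, every almost-orbit satisfies (\ref{eq:rotating}) too.

All three sets are invariant under $(\xi,\omega)\mapsto(\xi,-\omega)$. So the second component of $x^k$ is always zero, and $\phi(x^k)=0$. An almost-orbit $\{z^k\}$ with parameter $s$ therefore has $\phi(z^k)-\phi(x^k)=s\sin\theta(k)+o(1)$. This proves (\ref{eq:reversal}), with both sides equal to $|s|\sigma$.

\emph{Step 4: the superiorized sequence.} The operator $G_{\bar\theta}$ fixes $x^0$ and $A:=A^-_{\bar\theta}$, and $\phi(A)=-\sigma$. For $k<k_1$ we thus have $\|y^k-x^0\|\leq\Lambda$, hence $\phi(y^k)\geq-\Lambda$, and
\[
\|y^{k+1}-A\|^2\leq\|y^k-A\|^2-2\beta_k(\sigma-\Lambda)+\beta_k^2\leq\|y^k-A\|^2-\sigma\beta_k.
\]
It follows that $\|y^{k_1}-A\|^2\leq1-\sigma(\Lambda-\varepsilon)$.

Let $\{z^k\}$ be the orbit with $z^{k_1}=y^{k_1}$. It satisfies (\ref{eq:close}) for $j=0$. Since (\ref{eq:close}) implies $\|z^{k_{j+1}}\|\leq3$, it satisfies (\ref{eq:close}) for all $j$, by (\ref{eq:blocks}) and induction. Its parameter $s$ therefore obeys
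\[
1+2s\leq(1+s)^2=\lim_k\rho_k^-\leq1-\sigma(\Lambda-\varepsilon)+L\varepsilon\leq1-\tfrac34\sigma\Lambda.
\]
So $s\leq-3\sigma\Lambda/8$. By (\ref{eq:shadow}), $\|y^k-z^k\|\leq\varepsilon$ for $k\geq k_1$, and the parameter of $\{y^k\}$ is at most $s+\varepsilon\leq-\sigma\Lambda/4$. For this sequence both sides of (\ref{eq:reversal}) are at least $\sigma^2\Lambda/4>\Lambda/100$.
\end{proof}

\section{Conclusions\label{sect:conclusions}}

The asymptotic theory of the SM, called weak superiorization in \cite{cz15}, does not require a feasible point or a convergent basic algorithm. For bounded DSAP sequences in $\R^J$, summable perturbations select a point of a convex set that moves rigidly with the iterates. The alternative between optimality and strict Fej\'{e}r monotonicity persists there, with optimality understood for an average of the objective function.

Whether a gain can be kept depends on the motion of this set. For finitely many real-analytic convex inequalities, and for all closed convex sets in dimension at most three, the motion is a translation. Sufficiently slow superiorization then improves a linear objective function whenever improvement is possible. For general convex sets in dimension four, variation of the weights alone can reverse the gain infinitely often.

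We have not treated unbounded iterates or infinite-dimensional spaces, and our guarantee is restricted to linear objective functions. It would also be useful to have explicit bounds on the integers $k_j$ in Theorem \ref{thm:guarantee} for the controls used in practice.

\end{document}
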